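# A Sharp Smoothness Threshold for Bellman Residual Minimization in Bellman-Closed Sobolev Spaces with Stationary Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a small Bellman residual certifies an accurate optimal value function in a Sobolev space. The states fill an $m$-dimensional cube, there are finitely many actions (at least two), and the discount factor is $\gamma$. Errors are measured under the stationary law of a policy that takes each action with probability at least $1/K$. We assume that the Bellman optimality operator preserves the Sobolev space of order $k>m/2$, with fixed and sufficiently large bounds on the operator and on the value functions.

For $\gamma^2K>1$, the answer changes abruptly at $k=(m+3)/2$. Below this order, a residual $\varepsilon$ allows a worst-case error of exact order $\varepsilon^{\kappa}$, where $\kappa=2\log(1/\gamma)/\log K<1$. At and above it, the worst-case error is $\varepsilon^{1-o(1)}$, although concentrability is still unbounded. Accordingly, the minimax exponent of the squared error is $\min\{\kappa,2k/(2k+m)\}$ below the threshold and $2k/(2k+m)$ from the threshold on.

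## 1 Introduction

Bellman residual minimization estimates the optimal value function $Q^*$ by making $Q-\mathcal T^*Q$ small under the data distribution $\rho$. A guarantee for the method must then convert a small residual into a small error $Q-Q^*$. For on-policy evaluation, this follows from contraction under the stationary law (Tsitsiklis & Van Roy, 1997). For control, one usually assumes concentrability, that is, a bound on how far other policies can move the state distribution away from $\rho$.

Anonymous (n.d.) develops a saddle point method for this problem and, in Theorem C.1, states a guarantee with no such assumption. The hypotheses are that $\rho$ is stationary for the behavior policy and that $\|\mathcal T^*Q\|_{\mathcal H}\le K_1+K_2\|Q\|_{\mathcal H}$ in a Sobolev norm of order $k>m/2$. The conclusion is $\|\widehat Q-Q^*\|_\rho^2=O(n^{-2k/(2k+m)})$. The proof treats $\mathcal T^*$ as a $\gamma$-contraction in $L_2(\rho)$, which it need not be.

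This gap does not decide whether the conclusion holds. A behavior policy that never tries some action gives an easy counterexample, so we require each action to have probability at least $1/K$. A counterexample must then hide a reward behind a long sequence of actions while respecting the closure hypothesis. That hypothesis is restrictive, because the maximum over actions creates kinks which the transition kernel must remove. We show that it repairs the argument, up to an arbitrarily small loss in the exponent, exactly when $k\ge(m+3)/2$.

We make three contributions. They concern a cube of states with fixed, sufficiently large norm bounds, and the first two are stated for $\gamma^2K>1$.

1. For $m/2<k<(m+3)/2$, we place combination locks of unbounded length in the gaps of a Cantor set while keeping all Sobolev constants bounded. A residual $\varepsilon$ then allows an error of order $\varepsilon^\kappa$, and this order is sharp.
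2. For $k\ge(m+3)/2$, including the endpoint, closure forces the transition operator to be compact. We deduce that the error is $O(\varepsilon^{1-\eta})$ for every $\eta>0$, and we show that $\eta=0$ is impossible.
3. We find the minimax exponent for every $k>m/2$ and $\gamma\in(0,1)$.

For example, take $m=1$, two equally likely actions and $\gamma=0.99$. For $k=1$ the minimax squared error has order about $n^{-0.029}$, whereas Theorem C.1 asserts $n^{-2/3}$. For $k=2$ it is $n^{-4/5+o(1)}$.

**Related Work.** Residual bounds for batch methods appear in Antos et al. (2008) and Farahmand et al. (2016), and error propagation under concentrability in Munos (2007). Chen & Jiang (2019) show that Bellman closure of a general function class cannot replace concentrability. Fujimoto et al. (2022) give other examples where residual and error differ. Here the class is a fixed Sobolev ball, and the issue is which hard instances its closure permits.

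Combination locks are classical (Koenig & Simmons, 1993). The exponent $\log(1/\gamma)/\log K$ and the boundary $\gamma^2K=1$ occur in open-loop planning (Bubeck & Munos, 2010). Among recent uses of smoothness, Haußmann et al. (2026) study continuous actions under smoothed coverage. Van der Laan & Kallus (2025) use an interpolation inequality between the supremum and $L_2$ norms, which for Sobolev classes has exponent $1-m/(2k)$ and needs conditions on the design. Our exponent approaches one at fixed $k$, and $\rho$ may be singular. Golowich & Moitra (2024) derive structure from closure under the maximum for linear classes.

The order $(m+3)/2$ comes from the embedding of Sobolev spaces into the ReLU variation space (Mao et al., 2024), whose Radon transform proof we reuse. Lemma A.1 is in the spirit of the bounds on absolute values in Bourdaud & Meyer (1991). Lemma B.2 contains a version, with uniform covering numbers, of interpolation of compactness (Cwikel, 1992). Our estimator uses testing over nets (Birgé, 1983).

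**Notation.** Let $\mathcal S=[-1,1]^m$. For real $k>m/2$, $W^k$ is the $L_2$ Sobolev space of order $k$ on $\mathbb R^m$, restricted to $\mathcal S$ with the minimal-extension norm. Put $\|Q\|_{\mathcal H}^2=\sum_a\|Q(\cdot,a)\|_{W^k}^2$, and write $\|\cdot\|_\rho$ for the $L_2(\rho)$ norm and $\nu(f)=\int f\,d\nu$. Positive constants $c,C$ depend only on $m,k,|\mathcal A|,K,\gamma$ and the bound $B$ below. Throughout,
$$k_0=\frac{m+3}{2},\qquad \kappa=\frac{2\log(1/\gamma)}{\log K},\qquad p=2+\frac mk,\qquad\text{so that}\quad \frac2p=\frac{2k}{2k+m}.$$

## 2 Value Function Estimation from Stationary Data

Consider an MDP $(\mathcal S,\mathcal A,P,r,\gamma)$ with $2\le|\mathcal A|\le K<\infty$ and $0<\gamma<1$. Write $P_aV(s)=\int V(s')P(ds'\mid s,a)$ and
$$(\mathcal T^*Q)(\cdot,a)=r(\cdot,a)+\gamma P_a\max_bQ(\cdot,b),\qquad \delta_Q=Q-\mathcal T^*Q.$$

**Assumption 2.1 (Stationary exploration).** The law $\rho$ on $\mathcal S\times\mathcal A$ is stationary for a policy with $\pi_b(a\mid s)\ge1/K$ for all $s,a$.

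**Assumption 2.2 (Closure).** We have $\|Q^*\|_{\mathcal H}\le B$, and $\|\mathcal T^*Q\|_{\mathcal H}\le B(1+\|Q\|_{\mathcal H})$ whenever $\|Q\|_{\mathcal H}<\infty$.

Let $\mathfrak M$ be the class of models satisfying both assumptions, and let $\mathcal F=\{Q:\|Q\|_{\mathcal H}\le B\}$. Rewards are uniformly bounded on $\mathfrak M$, since $r=\mathcal T^*0$. The data are $n$ independent tuples $(s_i,a_i,r(s_i,a_i),s_i')$ with $(s_i,a_i)\sim\rho$ and $s_i'\sim P(\cdot\mid s_i,a_i)$. We study
$$\Omega(\varepsilon)=\sup_{\mathfrak M}\ \sup_{Q\in\mathcal F,\ \|\delta_Q\|_\rho\le\varepsilon}\|Q-Q^*\|_\rho,\qquad \mathfrak R_n=\inf_{\widehat Q}\sup_{\mathfrak M}\mathbb E\|\widehat Q-Q^*\|_\rho^2.$$

For bounded $f$, define
$$(Mf)(\cdot,a)=P_a\max_b|f(\cdot,b)|,\qquad \Phi(f)=\sum_{h\ge0}\gamma^h\|M^hf\|_\rho .$$
The map $M$ is subadditive, absolutely homogeneous and monotone in $|f|$. Hence $\Phi$ is a seminorm, and $\Phi(f)=\|f\|_\rho+\gamma\Phi(Mf)$. Jensen's inequality gives $(Mf)^2\le M(f^2)$. Stationarity and the bound $\max_b|f(s,b)|\le K\sum_b\pi_b(b\mid s)|f(s,b)|$ then give
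$$\|Mf\|_\infty\le\|f\|_\infty,\qquad \rho(Mf)\le K\rho(|f|),\qquad \|Mf\|_\rho\le\sqrt K\|f\|_\rho. \tag{2.1}$$
Iterating $|Q-Q^*|\le|\delta_Q|+\gamma M(Q-Q^*)$ yields
$$\|Q-Q^*\|_\rho\le\Phi(\delta_Q). \tag{2.2}$$
In particular, $\Omega(\varepsilon)=O(\varepsilon)$ when $\gamma^2K<1$. Our interest is in larger discount factors.

## 3 A Saddle Point Estimator

For the statistical upper bounds we keep the empirical objective of Anonymous (n.d.),
$$L_n(Q,\mu)=\sum_{i=1}^n\Big[\mu(s_i,a_i)Z_i(Q)-\tfrac12\mu(s_i,a_i)^2\Big],\qquad Z_i(Q)=Q(s_i,a_i)-r(s_i,a_i)-\gamma\max_bQ(s_i',b),$$
and change the dual class so that it tests each magnitude of the residual separately.

Let $Z_{\max}$ bound $|Z_i(Q)|$ over $\mathfrak M$, $\mathcal F$ and all transitions, and put $t_j=2^{-j}Z_{\max}$. Residuals of functions in $\mathcal F$ lie in the $\mathcal H$-ball of radius $2B+B^2$. As $g$ runs over a minimal $t_j$-net of this ball in the supremum norm, collect the functions
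$$\mu_g=t_j\operatorname{sign}(g)\,\mathbf 1\{|g|>2t_j\}$$
into a set $\mathcal G_j$. For a sufficiently large constant $\Gamma$, let $\widehat Q\in\mathcal F$ minimize
$$F_n(Q)=\sup_{j\ge0}\max_{\mu\in\mathcal G_j}\big\{L_n(Q,\mu)-\Gamma\,2^{jm/k}\big\} \tag{3.1}$$
to within an additive error of one. The objective is Lipschitz in the supremum norm, so a measurable choice can be made from a finite net. We make no claim of computational efficiency.

## 4 Theoretical Results

In this section $B\ge B_0$, where $B_0$ depends only on $m,k,|\mathcal A|,K,\gamma$. Only the lower bounds need this restriction.

**Theorem 4.1 (Below the threshold).** Let $m/2<k<(m+3)/2$ and $\gamma^2K>1$. Then, for $0<\varepsilon<1$,
$$\gamma^2\varepsilon^{\kappa}\le\Omega(\varepsilon)\le C\varepsilon^{\kappa}.$$

The upper bound uses only (2.1) and boundedness of the residual. Thus, below the threshold, closure does not improve the order of error propagation at all.

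**Theorem 4.2 (At and above the threshold).** Let $k\ge(m+3)/2$. For every $\eta\in(0,1)$ there is a constant $C_\eta$ such that, for every model in $\mathfrak M$ and every $Q$ with $\|Q\|_{\mathcal H}<\infty$,
$$\|Q-Q^*\|_\rho\le C_\eta\|\delta_Q\|_\rho^{1-\eta}\|\delta_Q\|_{\mathcal H}^{\eta}. \tag{4.1}$$
If also $\gamma^2K>1$, then for all sufficiently small $\varepsilon>0$,
$$c\,\varepsilon\log^c(1/\varepsilon)\le\Omega(\varepsilon)\le C_\eta\varepsilon^{1-\eta}.$$

Inequality (4.1) is deterministic, so it applies to the output of any residual minimization method with a controlled Sobolev norm. It does not come from hidden concentrability. For every $h$, the proof of the lower bound exhibits a model in $\mathfrak M$ where the optimal policy reaches a set of stationary mass $K^{-h}$ with certainty in $h$ steps.

**Theorem 4.3 (Statistical error).** Let $n\ge2$.

(i) If $m/2<k<(m+3)/2$, then
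$$c\,n^{-\min\{\kappa,2/p\}}\le\mathfrak R_n\le C\,n^{-\min\{\kappa,2/p\}},$$
with an extra factor $\log^2n$ in the upper bound when $\kappa=2/p$. This upper bound holds for all $k>m/2$.

(ii) If $k\ge(m+3)/2$, then $c\,n^{-2/p}\le\mathfrak R_n\le C_\eta n^{-2/p+\eta}$ for every $\eta>0$.

The estimator (3.1) attains all these upper bounds.

The lower bound $cn^{-\kappa}$ in (i) holds with probability at least $1/4$, even for estimators that know $P$, $\pi_b$ and $\|Q^*\|_{\mathcal H}$. In the hard instances this norm lies between two positive constants. Hence no estimator satisfies Theorem C.1 of Anonymous (n.d.) when $k<(m+3)/2$ and $\gamma^{2+m/k}K>1$. In all other cases, under our assumptions, the exponent stated there is the minimax exponent.

## 5 Conclusion

Under stationary exploration with $\gamma^2K>1$, closure of a Sobolev space makes the residual a nearly linear certificate of the error exactly from order $(m+3)/2$ on. The exponents are now determined, but lower-order factors are not. Our $C_\eta$ is very large, and a gap remains between $\log^c(1/\varepsilon)$ and $\varepsilon^{-\eta}$ in Theorem 4.2. We also do not know whether $n^\eta$ can be removed from Theorem 4.3(ii) when $\kappa\le2/p$.

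## A Combination Locks in Sobolev Spaces

Constants in this appendix do not depend on $B$ or on the lock length $h$. The standard facts (D1)–(D5) are stated in Appendix D. Fix a smooth $\varphi:\mathbb R^m\to[0,1]$ supported in the open unit ball, with $\varphi(0)=1$.

### A.1 A general lock

Let $h\ge1$, and let $\phi_0,\dots,\phi_h$ be smooth $[0,1]$-valued functions with disjoint supports. Let $\nu_t$ be a probability measure on a finite set, called *stage $t$*, on which $\phi_t=1$. Choose $\nu\in\{\nu_0,\nu_h\}$, put $t^-=\max\{t-1,0\}$, and define
$$P_1V=\nu(V)+\sum_{t=0}^h\big[\nu_{t^-}(V)-\nu(V)\big]\phi_t,\qquad P_aV=\nu_h(V)\quad(a\ne1). \tag{A.1}$$
These are Markov kernels, and every transition lands in a stage. Action 1 advances toward stage 0, and the other actions reset to stage $h$.

Let $\pi_b(1\mid s)=1/K$ and split the remaining probability equally. Assumption 2.1 holds. The stationary mass is $(1-1/K)K^{t-h}$ at stage $t\ge1$ and $K^{-h}$ at stage 0.

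For the reward $r(s,a)=\theta\phi_0(s)$ with $\theta>0$, the Bellman equation gives $V^*=\max_aQ^*(\cdot,a)=\theta\gamma^t/(1-\gamma)$ on stage $t$. Thus the candidate $Q=0$ satisfies
$$\|\delta_Q\|_\rho=\theta K^{-h/2},\qquad \|Q-Q^*\|_\rho\ge\theta\gamma^{h+1}. \tag{A.2}$$
It remains to arrange the stages so that Assumption 2.2 holds uniformly in $h$.

### A.2 Averages over a Cantor set

Suppose $\sigma=k-m/2\in(0,3/2)$. Choose $\lambda<1/2$ close enough to $1/2$ that
$$\beta:=\lambda^{1-\sigma}/\sqrt2<1.$$
This is the only use of $k<k_0$. Put $\Lambda=\sqrt2\,\lambda^{-\sigma}>1$.

Identify $\mathbb R$ with the first coordinate axis. Let $X_0=\{0\}$ and $X_{j+1}=X_j\pm(1-\lambda)\lambda^j$. Generation $j$ consists of the $2^j$ disjoint intervals $[x-\lambda^j,x+\lambda^j]$, $x\in X_j$, and the generations are nested. For $u\in[0,1]$, define
$$q_{j,u}(V)=2^{-j-1}\sum_{x\in X_j}\big[V(x+u\lambda^j)+V(x-u\lambda^j)\big],\qquad D_j(V)=\sup_u|q_{j,u}(V)-q_{j,0}(V)|.$$
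A single kink affects at most one of the $2^j$ intervals, so averaging dilutes it. The next lemma makes this precise.

**Lemma A.1.** If $V=\max_aQ(\cdot,a)$, then $\sum_j\Lambda^{2j}D_j(V)^2\le C\|Q\|_{\mathcal H}^2$.

*Proof.* Take minimal extensions and write $Q(\cdot,a)=\sum_{i\ge0}g_{a,i}$ by restricting the Fourier transform to $|\xi|\le1$ for $i=0$, and to $\lambda^{1-i}<|\xi|\le\lambda^{-i}$ for $i\ge1$. The numbers $b_i=\lambda^{-ki}\sum_a\|g_{a,i}\|_{L_2}$ satisfy $\|b\|_{\ell_2}\le C\|Q\|_{\mathcal H}$. By (D1) and Cauchy–Schwarz, for every finite $\lambda^i$-separated set $Z$ and $l\le2$,
$$\sum_{z\in Z}\sup_{|y-z|\le2\lambda^i}|\nabla^lg_{a,i}(y)|\le C|Z|^{1/2}\lambda^{i(\sigma-l)}b_i. \tag{A.3}$$
Fix $j$ and let $V_j=\max_a\sum_{i\le j}g_{a,i}$.

**Step 1. High frequencies.** We have $|V-V_j|\le\sum_a\sum_{i>j}|g_{a,i}|$. Applying (A.3) to translates of $X_j$ gives
$$\Lambda^jD_j(V-V_j)\le C\sum_{i>j}\lambda^{\sigma(i-j)}b_i. \tag{A.4}$$

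**Step 2. Low frequencies.** Choose smooth cutoffs $\chi_i$ on $\mathbb R$ that equal one on generation $i$, vanish beyond distance $2\lambda^i$ from $X_i$, and satisfy $|\chi_i^{(l)}|\le C\lambda^{-il}$ for $l\le2$. On the axis, put $G_a=\sum_{i\le j}\chi_ig_{a,i}$. Then $V_j=\max_aG_a$ on generation $j$, and (A.3) gives
$$\|G_a''\|_{L_1(\mathbb R)}\le CT_j,\qquad T_j=\sum_{i\le j}2^{i/2}\lambda^{i(\sigma-1)}b_i.$$
Since $G_a(x)=\int G_a''(y)(x-y)_+\,dy$, we can write $G_a=U_a-\widetilde U_a$ with both terms convex and $CT_j$-Lipschitz. The maximum has a representation of the same kind:
$$\max_aG_a=\max_a\Big(U_a+\sum_{a'\ne a}\widetilde U_{a'}\Big)-\sum_{a'}\widetilde U_{a'}.$$
Let $U$ be convex and $T$-Lipschitz. Each second difference $U(x+u\lambda^j)+U(x-u\lambda^j)-2U(x)$ lies between zero and $\lambda^j$ times the increase of the slope on the interval around $x$. These increases sum to at most $2T$, so $D_j(U)\le2^{-j}\lambda^jT$. Therefore
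$$\Lambda^jD_j(V_j)\le C\sum_{i\le j}\beta^{j-i}b_i. \tag{A.5}$$
Both (A.4) and (A.5) are convolutions of $b$ with summable sequences. Young's inequality finishes the proof. □

### A.3 The Cantor lock

Choose an integer $L\ge1$ with $\gamma^L\Lambda<1$, and put $\zeta=(1-2\lambda)/(2L)$. For $t=jL+l$ with $0\le l<L$, set
$$\nu_t=q_{j,(2l+1)\zeta},\qquad \phi_t(s)=\sum_{z\in\operatorname{supp}\nu_t}\varphi\Big(\frac{s-z}{\zeta\lambda^j}\Big).$$
The supporting open balls meet the axis in disjoint subintervals of the gaps removed from generation $j$. They are therefore pairwise disjoint over all $t$. Take $\nu=\nu_h$ and $\theta=1$.

**Lemma A.2.** This lock satisfies Assumption 2.2 with a bound independent of $h$.

*Proof.* For each integer $N\ge0$, disjointness gives $\|\phi_t\|_{W^N(\mathbb R^m)}\le C_N\Lambda^j\lambda^{j(k-N)}$, where $j=\lfloor t/L\rfloor$. Use this with $N=0$ and with one $N>k$. The part of $\phi_t$ in the $i$-th frequency band of Lemma A.1 then has $L_2$ norm at most $C\lambda^{ik}\Lambda^j\lambda^{c|i-j|}$. Young's inequality gives
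$$\Big\|\sum_tc_t\phi_t\Big\|_{W^k}^2\le C\sum_t\Lambda^{2\lfloor t/L\rfloor}c_t^2. \tag{A.6}$$

Let $V=\max_aQ(\cdot,a)$ and $E_j=\sum_{i\ge j}D_i(V)$. Since $q_{j+1,0}=q_{j,1-\lambda}$, telescoping gives $|\nu_t(V)-\nu_h(V)|\le2E_{\lfloor t/L\rfloor}$ for $t\le h$. Since $\Lambda>1$, Lemma A.1 and Young's inequality give $\sum_j\Lambda^{2j}E_j^2\le C\|Q\|_{\mathcal H}^2$. By (A.1) and (A.6), $\|P_aV\|_{W^k}\le C\|Q\|_{\mathcal H}$ for every $a$. The reward is fixed, so closure follows.

For $V^*$, the coefficient of $\phi_t$ in (A.1) is at most $C\gamma^t$ in absolute value. Thus $\|Q^*\|_{\mathcal H}^2\le C+C\sum_t(\gamma^L\Lambda)^{2t/L}\le C$. □

## B Closure, Compactness and Stability

Assume $k\ge k_0$. All constants and all numbers of cells in this appendix are uniform over $\mathfrak M$. We use one counting principle repeatedly: *if a set is partitioned into $N$ cells, then along a nested sequence of subsets the collection of cells met changes at most $N$ times.*

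**Lemma B.1.** Each $P_a$ is a Hilbert–Schmidt operator on $W^{k_0}$, with Hilbert–Schmidt norm at most $C$.

*Proof.* For $|w|=1$ and $|b|\le\sqrt m$, let $e_{w,b}(s)=(w\cdot s-b)_+$. This function is $\max_aQ(\cdot,a)$ when $Q(s,1)=w\cdot s-b$ and the other components vanish. Applying closure to $\mathcal T^*Q-\mathcal T^*0$ gives
$$\|P_ae_{w,b}\|_{W^{k_0}}\le C. \tag{B.1}$$
Since $w\cdot s=e_{w,0}-e_{-w,0}$ and $P_a1=1$, the operator $P_a$ is also uniformly bounded on affine functions.

For a real Schwartz function $f$, Fourier inversion in polar coordinates gives
$$f(s)=\int_{|w|=1}F_w(w\cdot s)\,dw,\qquad F_w(u)=(2\pi)^{-m}\operatorname{Re}\int_0^\infty\widehat f(tw)e^{itu}t^{m-1}dt.$$
Expand $F_w$ at $-\sqrt m$ by Taylor's formula. On $\mathcal S$ we obtain
$$f=Af+\int_{|w|=1}\int_{-\sqrt m}^{\sqrt m}F_w''(b)\,e_{w,b}\,db\,dw,$$
where $Af$ is affine with coefficients bounded by $C\int(1+|\xi|)|\widehat f|\le C\|f\|_{W^{k_0}(\mathbb R^m)}$. The one-dimensional Plancherel identity gives
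$$\iint|F_w''(b)|^2\,db\,dw\le C\int|\xi|^{m+3}|\widehat f(\xi)|^2d\xi\le C\|f\|_{W^{k_0}(\mathbb R^m)}^2.$$
The representation extends to all of $W^{k_0}(\mathbb R^m)$ by density. Apply it to minimal extensions.

Then $P_aA$ has bounded norm and rank at most $m+1$. The remainder of $P_a$ is the bounded map $f\mapsto F''$ into $L_2(db\,dw)$, followed by $G\mapsto\iint G(w,b)P_ae_{w,b}\,db\,dw$. The kernel $(w,b)\mapsto P_ae_{w,b}$ is bounded in $W^{k_0}$ and continuous in the supremum norm, hence weakly continuous and measurable. The squared Hilbert–Schmidt norm of the second map is $\iint\|P_ae_{w,b}\|_{W^{k_0}}^2\,db\,dw$, which is at most $C$ by (B.1). □

The space $W^{k_0}$ is not closed under maxima, so we pass to a larger space that is. Define
$$\|f\|_Y=\max\Big\{\|f\|_\infty,\ \sup_{j\ge0}\min_g\max\big(2^j\|f-g\|_\infty,\ 2^{-jk_0}\|g\|_{W^{k_0}}\big)\Big\}.$$
The minimum exists because Sobolev balls are compact in the supremum norm. This is a norm, and $\|f\|_\infty\le\|f\|_Y\le C\|f\|_{W^{k_0}}$. For functions on $\mathcal S\times\mathcal A$, take the maximum over actions.

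**Lemma B.2.** There is $C_0\ge1$ with $\|f_+\|_Y\le C_0\|f\|_Y$ and $\|Mf\|_Y\le C_0\|f\|_Y$. For each $\tau>0$, the unit ball of $Y$ has a partition into at most $N(\tau)<\infty$ cells such that $\|Mf-Mg\|_Y\le\tau$ within each cell.

*Proof.* Let $f$ be a function on $\mathcal S$ with $\|f\|_Y\le1$. Fix $g_j$ with $\|f-g_j\|_\infty\le2^{-j}$ and $\|g_j\|_{W^{k_0}}\le2^{jk_0}$, taking $g_j=0$ for $j<0$.

**Step 1. Absolute values.** Let $E$ be the extension operator in (D2). The first inequality in (D3) gives
$$\|\nabla E(g_j-g_{j-1})\|_{L_{2k_0}}^{k_0}\le C2^{-j(k_0-1)}2^{jk_0}=C2^j.$$
Summing the norms yields $\|\nabla Eg_j\|_{L_{2k_0}}^{k_0}\le C2^j$. Let $\Psi(u)=\sqrt{1+u^2}-1$. The function $2^{-j}\Psi(2^jEg_j)$ is within $2^{1-j}$ of $|f|$ on $\mathcal S$. By the second inequality in (D3), its Sobolev norm is at most
$$C\big(2^{jk_0}+2^{j(k_0-1)}2^j\big)\le C2^{jk_0}.$$
Hence $\||f|\|_Y\le C$. Positive parts and finite maxima are controlled through $\max(u,v)=(u+v+|u-v|)/2$. Each $P_a$ is bounded in both norms defining $Y$, and so on $Y$. This proves the two norm bounds.

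**Step 2. Partitions.** By Step 1 and common refinement over $a$, it suffices to construct the partition for one $P_a$ in place of $M$. Fix an integer $l\ge1$. By Lemma B.1, the $i$-th singular value of $P_a$ is at most $C/\sqrt i$. So the $W^{k_0}$-ball of radius $2^{lk_0+1}$ has a partition into at most $N_l$ cells, on each of which $P_a$ varies by at most $2^{-l}$ in $W^{k_0}$. Consider the nested sets
$$\mathcal V_j=\{v:\|v\|_{W^{k_0}}\le2^{lk_0+1},\ \|v\|_\infty\le2^{l+1-j(k_0+1)}\}.$$
For all but at most $lN_l$ indices $j\ge0$, the sets $\mathcal V_j$ and $\mathcal V_{j+l}$ meet the same cells.

At such an index, $v=2^{-jk_0}(g_{j+l}-g_{j-l})\in\mathcal V_j$ shares a cell with some $v'\in\mathcal V_{j+l}$. The function
$$P_ag_{j-l}+2^{jk_0}P_a(v-v')$$
has Sobolev norm at most $C2^{-l}2^{jk_0}$. It differs from $P_af$ by $P_a(f-g_{j+l})+2^{jk_0}P_av'$, whose supremum norm is at most $2^{1-j-l}$ because $k_0\ge2$.

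At each exceptional index, label $f$ by the cell containing $2^{-jk_0}g_{j+l}$. If $f$ and $\tilde f$ have the same label there, then $P_a(g_{j+l}-\tilde g_{j+l})$ has Sobolev norm at most $2^{-l}2^{jk_0}$ and is within $2^{1-j-l}$ of $P_a(f-\tilde f)$.

Consequently, two functions with all labels equal satisfy $\|P_a(f-\tilde f)\|_Y\le C2^{-l}$. The supremum norm in this bound is covered by the case $j=0$ and Sobolev embedding. There are at most $N_l^{lN_l}$ lists of labels, and $l$ is arbitrary. □

For a compact linear operator one could now use spectral theory. Since $M$ is nonlinear, we use a recursion over scales.

**Lemma B.3.** For each $\eta\in(0,1)$, we have $\Phi(f)\le C_\eta\|f\|_\rho^{1-\eta}\|f\|_Y^\eta$.

*Proof.* Define
$$\mathcal K(x,\varepsilon)=\{f:\|f\|_\infty\le1,\ \|f\|_Y\le x,\ \|f\|_\rho\le\varepsilon\},\qquad \omega(x,\varepsilon)=\sup_{\mathcal K(x,\varepsilon)}\Phi\le\frac1{1-\gamma}.$$
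Fix $R\ge K$. In this proof, $C$ and $C_1$ do not depend on $R$.

**Step 1. Splitting $Mf$ into a smoother part and a smaller part.** Use the partition of Lemma B.2 with $\tau=1/(C_0R)$, and let $N_1=N(\tau)$. Call $x=R^i$, $i\ge0$, *good* if the two subsets of the unit ball given by $\|f\|_\infty\le R^{-i}$ and $\|f\|_\infty\le R^{-i-1}$ meet the same cells. At most $N_1$ scales are not good.

Let $x$ be good and $f\in\mathcal K(x,\varepsilon)$. By homogeneity, there is $g$ with $\|g\|_\infty\le1/R$ and $\|Mf-Mg\|_Y\le x/(C_0R)$. Write
$$Mf=f'+f'',\qquad f'=(Mf-Mg)_+,\qquad f''=\min(Mf,Mg).$$
Both parts lie between $0$ and $Mf$, so both have $\rho$-norm at most $\sqrt K\varepsilon$. Also $\|f'\|_Y\le x/R$, $\|f''\|_\infty\le1/R$ and $\|f''\|_Y\le2C_0x$. Therefore $f'\in\mathcal K(x/R,\sqrt K\varepsilon)$ and $f''\in(C/R)\,\mathcal K(Rx,R\varepsilon)$, which gives
$$\Phi(f)\le\varepsilon+\gamma\Phi(f')+\frac CR\,\omega(Rx,R\varepsilon). \tag{B.2}$$

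**Step 2. Passing the scales that are not good.** List the good scales as $x_0<x_1<\cdots$. Put $x_{-1}=1/R$ and $\tau'=R^{-N_1-1}$, so that $\tau'x_l\le x_{l-1}$ for all $l\ge0$. We claim that, with $\varepsilon=R^{-j}$,
$$\omega(x_l,\varepsilon)\le C\big[\varepsilon+\omega(x_{l-1},\varepsilon)+R^{-1}\omega(x_{l+1},R\varepsilon)\big] \tag{B.3}$$
for all but at most $N_2=(N_1+1)N(\tau')$ pairs $l\ge0$, $j\ge1$.

If $x_{l-1}=x_l/R$, then $\Phi(f')\le\sqrt K\omega(x_{l-1},\varepsilon)$, and (B.3) follows from (B.2).

There are at most $N_1+1$ other values of $l$. For each, scale the partition at accuracy $\tau'$ to the ball of radius $x_l$. For all but $N(\tau')$ values of $j$, the sets $\mathcal K(x_l,\varepsilon)$ and $\mathcal K(x_l,R\varepsilon)$ meet the same cells. For such $j$, the function $f'\in\mathcal K(x_l,R\varepsilon)$ shares a cell with some $g'\in\mathcal K(x_l,\varepsilon)$. Both $Mf'$ and $Mg'$ take values in $[0,1]$, so $Mf'-Mg'\in\mathcal K(x_{l-1},2K\varepsilon)$. Using $\gamma\Phi(Mg')\le\Phi(g')$, we obtain
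$$\Phi(f')=\|f'\|_\rho+\gamma\Phi(Mf')\le\sqrt K\varepsilon+\omega(x_l,\varepsilon)+2K\omega(x_{l-1},\varepsilon).$$
Insert this into (B.2), take the supremum over $f$, and move $\gamma\omega(x_l,\varepsilon)$ to the left side. This proves (B.3).

**Step 3. Solving the recursion.** Since $\|f\|_\infty\le\|f\|_Y$, we have $\omega(x_{-1},\varepsilon)\le R^{-1}\omega(x_1,R\varepsilon)$. Put $\psi(l,j)=\max\{1,R^j\omega(x_l,R^{-j})\}$ for $l\ge0$, and $\psi(-1,j)=0$. At every nonexceptional pair,
$$\psi(l,j)\le C_1\max\{\psi(l-1,j),\ \psi(l+1,j-1)\},\qquad C_1\ge1.$$
At an exceptional pair, monotonicity gives $\psi(l,j)\le R\,\psi(l,j-1)$.

Starting from $(0,j)$, follow these inequalities until the second index is zero, where $\psi\le1/(1-\gamma)$. Every move decreases $l+2j$. So there are at most $2j$ moves and no pair is repeated, and
$$\omega(1,R^{-j})\le\omega(x_0,R^{-j})\le\frac{R^{N_2}}{1-\gamma}\Big(\frac{C_1^2}{R}\Big)^j.$$
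Choose $R$ with $R^\eta\ge C_1^2$. By monotonicity, $\omega(1,\varepsilon)\le C_\eta\varepsilon^{1-\eta}$ for $0\le\varepsilon\le1$. Apply this to $f/\|f\|_Y$. □

## C Proofs of the Main Results

### C.1 Proof of Theorem 4.1

Residuals of functions in $\mathcal F$ are uniformly bounded. By (2.1) and (2.2),
$$\Omega(\varepsilon)\le\sum_h\gamma^h\min\{C,K^{h/2}\varepsilon\}\le C\varepsilon^\kappa,$$
since $\gamma^h=K^{-h\kappa/2}$ and $\kappa<1$. For the lower bound, take the Cantor lock with the least $h\ge1$ such that $K^{-h/2}\le\varepsilon$. Lemma A.2 and (A.2) give $\Omega(\varepsilon)\ge\gamma^{h+1}\ge\gamma^2\varepsilon^\kappa$. □

### C.2 Proof of Theorem 4.2

Inequality (4.1) follows from (2.2), Lemma B.3 and $\|\delta_Q\|_Y\le C\|\delta_Q\|_{\mathcal H}$. It implies the upper bound on $\Omega$.

For the lower bound, let $\sigma=k-m/2\ge3/2$ and $y_i=2^{-(\sigma+1)^i}$. In the general lock, let stage $h-i$ be the single point $y_i$ on the axis, with bump $\varphi(4(\cdot-y_i)/y_i)$, and take $\nu=\nu_0$. The bumps are disjoint and have $W^k$ norms at most $Cy_i^{-\sigma}$.

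Since $\sigma>1$, the function $V=\max_aQ(\cdot,a)$ is $C\|Q\|_{\mathcal H}$-Lipschitz. The term $t=0$ in (A.1) vanishes, and $y_i^{-\sigma}y_{i+1}=y_i$ is summable. Hence
$$\|P_1V\|_{W^k}\le C\|Q\|_{\mathcal H}\Big(1+\sum_{i<h}y_i^{-\sigma}y_{i+1}\Big)\le C\|Q\|_{\mathcal H}.$$
Moreover, $\|r\|_{\mathcal H}+\|Q^*\|_{\mathcal H}\le C\theta y_h^{-\sigma}$. These constants do not depend on $B$ or $h$, so the model lies in $\mathfrak M$ whenever $\theta\le y_h^\sigma$.

Take the largest $h$ with $y_h^\sigma K^{-h/2}\ge\varepsilon$, and set $\theta=\varepsilon K^{h/2}$. For small $\varepsilon$ we have $h\ge c\log\log(1/\varepsilon)$. By (A.2), $\Omega(\varepsilon)\ge\gamma\varepsilon(\gamma\sqrt K)^h\ge c\,\varepsilon\log^c(1/\varepsilon)$. □

### C.3 Proof of Theorem 4.3

**Step 1. Tails of the fitted residual.** Let $\mathcal F_j\subset\mathcal F$ be a minimal $t_j/16$-net in the supremum norm, with $Q^*$ added. By (D4), $\log(|\mathcal F_j||\mathcal G_j|)\le C2^{jm/k}$. For $Q'\in\mathcal F_j$, $\mu\in\mathcal G_j$ and $u\in\{1/2,5/8\}$, consider
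$$W_i=\mu(s_i,a_i)Z_i(Q')-u\,\mu(s_i,a_i)^2,\qquad |W_i|\le2Z_{\max}|\mu(s_i,a_i)|.$$
Fix $y>0$. For large enough $\Gamma$, Bernstein's inequality and a union bound show that, with probability at least $1-e^{-y}$, all these choices satisfy
$$\Big|\sum_i(W_i-\mathbb EW_i)\Big|\le\frac n8\|\mu\|_\rho^2+\Gamma(2^{jm/k}+y). \tag{C.1}$$
Taking $Q'=Q^*$ and $u=1/2$ gives $F_n(Q^*)\le\Gamma y$. Hence $F_n(\widehat Q)\le\Gamma y+1$.

Write $\delta=\delta_{\widehat Q}$ and fix $j$. Choose a net point $g$ within $t_j$ of $\delta$ and put $\mu=\mu_g$. Then $\mu\delta\ge\mu^2$, and $|\mu|=t_j$ wherever $|\delta|>3t_j$. Choose $Q'\in\mathcal F_j$ within $t_j/16$ of $\widehat Q$. Then $\mu Z_i(\widehat Q)\ge\mu Z_i(Q')-\mu^2/8$ and $\mu\delta_{Q'}\ge7\mu^2/8$. By (C.1) with $u=5/8$,
$$L_n(\widehat Q,\mu)\ge\frac n8\|\mu\|_\rho^2-\Gamma(2^{jm/k}+y).$$
Comparison with $F_n(\widehat Q)$ gives $nt_j^2\,\rho(|\delta|>3t_j)\le C(2^{jm/k}+y)$. Since $|\delta|\le Z_{\max}$, it follows that
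$$\rho(|\delta|>t)\le(\varepsilon/t)^p\quad\text{for all }t>0,\qquad \varepsilon^p=C(1+y)/n. \tag{C.2}$$

**Step 2. Upper bounds.** By (2.1) and (C.2), for every $t>0$,
$$\|M^h\delta\|_\rho^2\le\rho\big(M^h(\delta^2)\big)\le t^2+K^h\rho\big((\delta^2-t^2)_+\big)\le t^2+\tfrac{2}{p-2}K^h\varepsilon^pt^{2-p}.$$
Taking $t=K^{h/p}\varepsilon$ gives $\|M^h\delta\|_\rho\le CK^{h/p}\varepsilon$. By (2.2),
$$\|\widehat Q-Q^*\|_\rho\le C(1+y)^{1/p}\sum_hK^{-h\kappa/2}\min\{1,(K^h/n)^{1/p}\}.$$
The sum is $O(n^{-\min\{\kappa/2,1/p\}})$, with an extra $\log n$ if the two exponents coincide. When $k\ge k_0$, we may instead insert $\|\delta\|_\rho\le C\varepsilon$ into (4.1). Squaring and integrating the tail in $y$ proves both upper bounds.

**Step 3. The lower bound $n^{-\kappa}$ for $k<k_0$.** Take the Cantor lock with the least $h$ such that $K^h\ge2n$, and compare two rewards. The first is $\phi_0$. The second is $\theta'\varphi(\cdot/\zeta)$, which vanishes on every stage and therefore equals its own optimal value function. Choose $\theta'>0$ so that the two optimal value functions have the same $\mathcal H$-norm. This norm lies between two positive constants, and both models belong to $\mathfrak M$.

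Couple the samples through the common dynamics. With probability at least $1/2$, no $s_i$ lies in stage 0, and the two data sets coincide. By (A.2), the two targets are at least $\gamma^{h+1}$ apart in $L_2(\rho)$. So in one of the models, any given estimator has squared error at least $\gamma^{2h+2}/4\ge cn^{-\kappa}$ with probability at least $1/4$.

**Step 4. The lower bound $n^{-2/p}$ for all $k$.** This is the usual regression bound. Let $U$ be uniform on $\mathcal S$. Fix a smooth nonzero $\phi$ supported where the first coordinate is negative, with $|\phi|\le1$ and $U(\phi)=0$. For $f$ supported in $(0,1)^m$ with $U(f)=0$, $|f|\le1/2$ and $\|f\|_{W^k}\le1$, set
$$r=\phi,\qquad P(ds'\mid s,a)=\big(1+f(s)\phi(s')\big)U(ds'),$$
and let $\pi_b$ be uniform. The stationary state law is $U$, and $P_aV=U(V)+U(\phi V)f$. Hence $Q^*=\phi+\gamma U(\phi^2)f$, and the model lies in $\mathfrak M$. The Kullback–Leibler divergence per sample between $f$ and $f'$ is at most $2\|f-f'\|_U^2$.

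Put $N=\lceil n^{1/(2k+m)}\rceil$. Let $f$ range over signed sums of $N^m$ disjoint rescaled copies of a smooth mean-zero bump, each of width $1/N$ and height $cN^{-k}$. For small $c$ these functions are admissible, with the Sobolev bound following by interpolation between integer orders. Changing one sign gives total divergence at most $Cc^2nN^{-2k-m}\le1/2$. Each misidentified sign costs at least a constant times $N^{-2k-m}$ in squared error. By (D5), $\mathfrak R_n\ge cN^{-2k}\ge cn^{-2/p}$. □

## D Standard Tools

**(D1) Sampling inequality.** If $\widehat g$ is supported in $|\xi|\le1/u$ and $Z$ is $u$-separated, then
$$\sum_{z\in Z}\sup_{|y-z|\le2u}|\nabla^lg(y)|^2\le C_lu^{-m-2l}\|g\|_{L_2}^2.$$
This Plancherel–Pólya inequality follows from the rescaled Sobolev embedding on each ball, bounded overlap, and $\|\nabla^Ng\|_{L_2}\le u^{-N}\|g\|_{L_2}$.

**(D2) Extension.** There is a linear extension operator from the cube to $\mathbb R^m$ that is bounded both in the supremum norm and in $W^{k_0}$ (Stein, 1970, Chapter VI, with interpolation for noninteger order).

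**(D3) Interpolation and composition.** Let $\Psi$ be smooth, with $\Psi(0)=0$ and all derivatives of positive order bounded. For real $g\in W^{k_0}(\mathbb R^m)$, with all norms on $\mathbb R^m$,
$$\|\nabla g\|_{L_{2k_0}}^{k_0}\le C\|g\|_\infty^{k_0-1}\|g\|_{W^{k_0}},\qquad \|\Psi(g)\|_{W^{k_0}}\le C_\Psi\big(\|g\|_{W^{k_0}}+\|\nabla g\|_{L_{2k_0}}^{k_0}\big).$$
See Brezis & Mironescu (2001) and Maz'ya & Shaposhnikova (2002). For integer $k_0$, these follow from the classical Gagliardo–Nirenberg inequalities and the chain rule.

**(D4) Entropy.** For $k>m/2$, the unit ball of $W^k$ has a $t$-net in the supremum norm of cardinality at most $\exp(Ct^{-m/k})$ (Birman & Solomyak, 1967).

**(D5) Assouad's lemma.** Suppose laws indexed by $\{\pm1\}^d$ have Kullback–Leibler divergence at most $1/2$ between neighbors. Then every estimator of the index has worst-case expected Hamming error at least $d/4$ (Tsybakov, 2009, Theorem 2.12).
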